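\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Flow}{\varphi}
\newcommand{\Fields}{\mathcal{V}}
\newcommand{\Stab}{\mathcal{S}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Elem}{\mathcal{E}}
\newcommand{\Tube}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\Inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\err}{err}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal hidden dimension of recurrent neural networks with unrestricted decoders for typical contracting control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

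\begin{abstract}
We study how many hidden states a recurrent network needs to approximate the flow of a control system uniformly for all time, when its decoder is unrestricted.
The systems are $C^r$ differential equations, $r\ge2$, with $d$ states and $m$ inputs held constant over periods of length $\Delta$, which contract at exponential rate $\mu$ on a compact convex trapping region.
For almost every such system, in the sense of prevalence, the least error of a tanh network with $d_z$ hidden states is $\exp(-(1+o(1))\mu\Delta d_z/m)$.
A fixed delay line attains this rate, and no tanh, ReLU or gated cell of subexponential size improves on it, whatever its real weights.
We also determine what is gained by adapting an arbitrary continuous cell to the system.
If the encoder and cell are selected using $B$ bits and $d_z\ge 2(d+m)+3$, the local minimax error has the same logarithmic asymptotics as $\ee^{-\mu\Delta d_z/m}B^{-\kappa}$, where $\kappa=\min\{r/(d+m-1),(r+1)/(d+m)\}$.
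\end{abstract}

\section{Introduction}

The appeal of recurrent models of dynamics is that they summarise an ever longer input history in a state of fixed size.
There are two classical ways of proving that this can be done.
The first is to reproduce the state equation of the system inside the network, as in Sontag~\cite{Sontag92} and, on unbounded time intervals, Hanson and Raginsky~\cite{HR20}.
The second is to store the recent inputs in a fixed filter and leave the rest to a nonlinear readout.
This goes back to Boyd and Chua~\cite{BC85}, and underlies much of the approximation theory of reservoir computing and of linear recurrent layers~\cite{GO18,Orvieto23,AOR26}.

The architecture of Aguiar, Das and Johansson~\cite{ADJ23} allows both.
It approximates the flow function of a continuous-time control system by an encoder, a discrete-time Recurrent Neural Network (RNN) and a decoder.
Their universal approximation theorem puts all of the nonlinearity in the RNN, whereas their experiment combines a small recurrent layer with a deep encoder and decoder.
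They leave open the approximation of stable flows on unbounded intervals and the size of the networks required.

Several lower bounds for recurrent models are known.
Long memory is expensive for linear recurrences~\cite{LHEL22,Song26}, and it obstructs approximation by nonlinear ones that are contractive or robust to weight perturbations~\cite{Song26,WLL24}.
Memory capacities bound what a linear readout can recover from the hidden state~\cite{GGO20}, and metric entropy bounds the description length of the whole network~\cite{PHB24}.
These results do not determine the hidden dimension needed when a nonlinear recurrence is adapted to the target and the decoder is free.
The difficulty is that the target has a finite-dimensional state of its own, so its input history \emph{can} be compressed without loss.
The question is whether a network can do it, and at what cost.

In this paper we answer this question asymptotically for typical contracting differential equations with piecewise constant inputs, in the uniform norm.
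We make two contributions.
Firstly, we prove that for almost every such system the least hidden dimension of a tanh RNN achieving error $\eps$ for all time is
\begin{equation}\label{eq:law}
 (1+o(1))\,\frac{m}{\mu\Delta}\log\frac1\eps ,\qquad \eps\to0,
\end{equation}
where $m$ is the number of inputs, $\Delta$ the control period and $\mu$ the contraction rate.
This is the length of the delay line that stores the inputs the system has not yet forgotten.
Training the recurrent weights does not lower the leading constant, and neither do gates or deep cells of subexponential size.
Secondly, we find the rate at which hidden states can be exchanged for knowledge of the system.
For arbitrary continuous cells, in the worst case near any given contracting system, $B$ bits of knowledge in the encoder and cell are asymptotically worth $\kappa m(\mu\Delta)^{-1}\log B$ hidden states, with an explicit $\kappa$.
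The two classical constructions are the endpoints of this trade-off.

The proofs draw on several existing ideas.
The Borsuk--Ulam theorem is a standard source of lower bounds for a fixed continuous encoding~\cite{DHM89}.
Lower bounds by counting sign patterns go back to Vitushkin and Warren~\cite{Warren68}, and Karpinski and Macintyre~\cite{KM97} counted such patterns for sigmoidal networks using Pfaffian functions.
Since our decoders are arbitrary, counting the outputs of the networks is of no use.
We count the places where they confuse two inputs, using the bounds of~\cite{GVZ04,Zell03}, and show that a randomly perturbed system tells some such pair apart.
The exponent $\kappa$ comes from a bound on the metric entropy of flows which improves on the one inherited from their vector fields.
For earlier covering bounds for differential equations, see~\cite{ZM20,MRWZ23,PB26}.

Sections~\ref{sec:prelim} and~\ref{sec:arch} define the systems and the architecture, and Section~\ref{sec:main} states the two theorems.
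Section~\ref{sec:aux} collects estimates on flows, and Section~\ref{sec:coll} develops the discrete-time argument behind both lower bounds.
The theorems are proved in Sections~\ref{sec:pf1} and~\ref{sec:pf2}.
An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Fix integers $d,m\ge1$ and $r\ge2$, and put $D=d+m$.
Let $X\subset\R^d$ be compact and convex, with nonempty interior and $C^\infty$ boundary, and let $\Omega=[-1,1]^m$.
The Euclidean and operator norms are written $\Norm{\cdot}$, and $N_\delta(A)$ is the closed $\delta$-neighbourhood of $A$.
We write $\sigma=\tanh$, applied coordinatewise, and $\sigma^j$ for its $j$th iterate.
The separable Banach space of $C^r$ maps $f:\R^d\times\R^m\to\R^d$ that vanish at infinity together with their derivatives up to order $r$ is denoted by $\Fields$.
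Only the restriction of $f$ to $X\times\Omega$ matters in the results.

\subsection{Contracting flows}
Fix $\Delta>0$.
An input is a function $u$ with $u(t)=\omega_k\in\Omega$ for $k\Delta\le t<(k+1)\Delta$.
We identify $u$ with the sequence $(\omega_k)$, and a constant input with its value.
For $f\in\Fields$, let $\Flow_f(t,x,u)$ be the flow of $\dot x=f(x,u)$, and put $\Phi_f(x,\omega)=\Flow_f(\Delta,x,\omega)$.

\begin{definition}[Contracting system]
A field $f\in\Fields$ belongs to $\Stab$ if $f(\cdot,\omega)$ points strictly into $X$ along $\partial X$ for every $\omega\in\Omega$, and there are $C_0\ge1$ and $\nu>0$ such that
\begin{equation}\label{eq:contr}
 \Norm{\Flow_f(t,x,u)-\Flow_f(t,x',u)}\le C_0\ee^{-\nu t}\Norm{x-x'}
\end{equation}
for all $t\ge0$, $x,x'\in X$ and inputs $u$.
The \emph{contraction rate} $\mu(f)$ is the supremum of the possible values of $\nu$.
\end{definition}

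By convexity, \eqref{eq:contr} is equivalent to $\Norm{D_x\Flow_f(t,x,u)}\le C_0\ee^{-\nu t}$ on $X$.
The numbers $a_n(f)=\max_{x\in X,u}\Norm{D_x\Flow_f(n\Delta,x,u)}$ are submultiplicative, so Fekete's lemma gives
\begin{equation}\label{eq:fekete}
 \lim_{n\to\infty}a_n(f)^{1/n}=\inf_{n\ge1} a_n(f)^{1/n}=\ee^{-\mu(f)\Delta}.
\end{equation}
The rate is finite because $D_xf$ is bounded.
A pair $(x,u)$ attaining $a_n(f)$ is called \emph{$n$-extremal} for $f$.

\subsection{Typical systems}
We use the notion of prevalence~\cite{HSY92}.
A property holds for \emph{almost every} $f\in\Stab$ if the systems violating it lie in a Borel set $A$ for which there is a random $g\in\Fields$, with compactly supported law, such that $\Pr(f_0+g\in A)=0$ for every $f_0\in\Fields$.
Such a set $A$ has empty interior.

\section{Architecture Definition}\label{sec:arch}

A \emph{recurrence} of dimension $d_z$ is a pair $(\beta,h)$, where the encoder $\beta:X\to\R^{d_z}$ is any map and the cell $h:[0,1]\times\R^{d_z}\times\Omega\to\R^{d_z}$ is continuous.
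Given $x\in X$ and $u=(\omega_k)$, its hidden states are
\[
 z_0=\beta(x),\qquad z_{k+1}=h(1,z_k,\omega_k).
\]
Following~\cite{ADJ23}, a decoder $\gamma:\R^{d_z}\to\R^d$ gives the approximate flow
\[
 \hat\Flow((k+\tau)\Delta,x,u)=\gamma(w(\tau,z_k,\omega_k)),\qquad
 w(\tau,z,\omega):=(1-\tau)z+\tau h(\tau,z,\omega),
\]
for integers $k\ge0$ and $0\le\tau<1$.
For a family $\Rec$ of recurrences, set
\[
 \err(f,\Rec)=\inf_{(\beta,h)\in\Rec}\ \inf_\gamma\ \sup_{t\ge0,\ x\in X,\ u}\Norm{\Flow_f(t,x,u)-\hat\Flow(t,x,u)}.
\]
Here $\gamma$ ranges over all maps.
Our upper bounds are attained with decoders that are tanh networks with one hidden layer.

A \emph{tanh RNN} is a recurrence whose cell is $\sigma$ composed with an affine function of $(\tau,z,\omega)$.
The first lower bound covers a much larger class.

\begin{definition}[Elementary recurrence]
The family $\Elem(d_z,S)$ consists of the recurrences of dimension $d_z$ for which $h(1,z,\omega)$ is computed from the coordinates of $z$ and $\omega$ by a fixed sequence of at most $S$ operations.
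Each operation returns a real constant, the sum or product of two available numbers, or $\tanh$ or $\max\{\cdot,0\}$ of an available number.
\end{definition}

Tanh and ReLU RNNs, long short-term memory cells and gated recurrent units are elementary with $S=O(d_z^2)$, when $d_z$ counts all variables passed to the next step.
No bound on the weights and no stability of the network are assumed.

\section{Statement of the Main Results}\label{sec:main}

\begin{theorem}[Optimal hidden dimension]\label{thm:dim}
\leavevmode
\begin{enumerate}[(i)]
\item For each $d_z\ge D+m+3$ there is a tanh RNN $R_{d_z}$, depending only on $d_z$, $d$ and $m$, such that for every $f\in\Stab$
\[
 \limsup_{d_z\to\infty}\frac{1}{d_z}\log\err(f,\{R_{d_z}\})\le-\frac{\mu(f)\Delta}{m}.
\]
\item For almost every $f\in\Stab$, and all sizes $S(d_z)$ with $\log S(d_z)=o(d_z)$,
\[
 \liminf_{d_z\to\infty}\frac{1}{d_z}\log\err\big(f,\Elem(d_z,S(d_z))\big)\ge-\frac{\mu(f)\Delta}{m}.
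\]
\end{enumerate}
\end{theorem}

The least error of a tanh RNN is nonincreasing in $d_z$, so the two parts together give~\eqref{eq:law}.

The second theorem allows all continuous cells and limits only how much they know about the system.
For $U\subset\Stab$ and $B\ge1$, let
\[
 E(U,d_z,B)=\inf_{\Rec}\ \sup_{f\in U}\err(f,\Rec),
\]
where $\Rec$ ranges over the families of at most $2^B$ recurrences of dimension $d_z$.
Thus the encoder and cell depend on $f$ through $B$ bits, while the decoder may depend on $f$ in any way.

\begin{theorem}[Exchange of memory for knowledge]\label{thm:exchange}
Let $f_0\in\Stab$ and $0<\eta_0<1$, and put
\[
 \kappa=\min\Big\{\frac{r}{D-1},\frac{r+1}{D}\Big\},\qquad
 L=\frac{\mu(f_0)\Delta}{m}\,d_z+\kappa\log B .
\]
For every sufficiently small open ball $U\subset\Fields$ centred at $f_0$ there is $L_0$ such that
\[
 \ee^{-(1+\eta_0)L}\le E(U,d_z,B)\le \ee^{-(1-\eta_0)L}
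\]
whenever $d_z\ge2D+3$, $B\ge1$ and $L\ge L_0$.
\end{theorem}

No relation between $d_z$ and $B$ is required.
Note that $B$ bits determine a field in $U$ only to uniform accuracy of order $B^{-r/D}$ on $X\times\Omega$~\cite{KT61}, and that $\kappa>r/D$.
In this sense a contracting flow is strictly cheaper to describe than its right-hand side.

\section{Auxiliary Results on Flows}\label{sec:aux}

In all proofs we take $\Delta=1$, which amounts to replacing $f$ by $\Delta f$.
Fix smooth compactly supported vector fields $g_1,g_2,\dots$ on $\R^d$ with $\sum_\iota\Norm{g_\iota}_{C^r}\le1$ whose span is dense in $C(X;\R^d)$.
Fix also smooth functions $\psi_1,\dots,\psi_m$ on $\R^m$, supported in $\{\Norm{v}<2\}$, with $\psi_l(v)=v_l$ for $\Norm v\le1$.

The derivative of $\Phi_f(x,\omega)$ with respect to $f$, in the direction of a field $g(x)$, is
\[
 J_f(x,\omega)g=\int_0^1 D_x\Flow_f\big(1-s,\Flow_f(s,x,\omega),\omega\big)\,g\big(\Flow_f(s,x,\omega)\big)\dd s .
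\]
An open ball $U$ of $\Fields$ contained in $\Stab$ is a \emph{$\nu$-ball} if there are constants $C_0$, $c_0>0$ and $\iota_0$ such that every $f\in U$ satisfies~\eqref{eq:contr} and
\begin{equation}\label{eq:span}
 \max_{\iota\le \iota_0}|\Inner{p}{J_f(x,\omega)g_\iota}|\ge c_0\Norm p,\qquad p\in\R^d,\ x\in X,\ \omega\in\Omega .
\end{equation}

\begin{lemma}\label{lem:ball}
If $f_0\in\Stab$ and $0<\nu<\mu(f_0)$, then every sufficiently small ball centred at $f_0$ is a $\nu$-ball.
In particular, $\Stab$ is open and $\mu$ is lower semicontinuous.
\end{lemma}

\begin{proof}
By~\eqref{eq:fekete}, $a_n(f_0)<\ee^{-\nu n}$ for some $n$.
This inequality and the boundary condition persist near $f_0$, and submultiplicativity gives~\eqref{eq:contr} with a common constant.

By compactness and continuity, \eqref{eq:span} follows if $J_{f_0}(x,\omega)$ maps $C(X;\R^d)$ onto $\R^d$ for each $(x,\omega)$.
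If $f_0(x,\omega)=0$, then $A=D_xf_0(x,\omega)$ is Hurwitz, and on constant fields $J_{f_0}(x,\omega)$ is the invertible matrix $A^{-1}(\ee^A-I)$.
Otherwise $s\mapsto\Flow_{f_0}(s,x,\omega)$ is injective, since~\eqref{eq:contr} excludes nonconstant periodic orbits.
By Tietze's theorem we can then choose $g$ so that the integrand is any prescribed constant vector.
\end{proof}

From now on, the constants implicit in $\lesssim$, $\gtrsim$ and $O(\cdot)$ may depend on the fixed data and on the $\nu$-ball at hand.
They do not depend on time, on the network, or on the scales introduced in the proofs.

For a trajectory $x_k=\Flow_f(k,x_0,u)$ and a final time $n$, write
\[
 A_k=D_x\Phi_f(x_k,\omega_k),\qquad P_k=A_{n-1}\cdots A_k,\qquad P_n=I .
\]

\begin{lemma}\label{lem:pert}
Let $U$ be a $\nu$-ball, $f\in U$ and $x_0\in X$.
\begin{enumerate}[(a)]
\item If $x'_k\in X$, $x_0'=x_0$ and $\Norm{x'_{k+1}-\Phi_f(x'_k,\omega_k)}\le\rho$ for all $k$, then $\Norm{x'_k-x_k}\lesssim\rho$.
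\item If $f'\in U$, $\Norm{f'-f}_{C^1}\le\rho$ and $\Norm{\omega'_k-\omega_k}\le\rho$ for all $k$, then $\Norm{\Flow_{f'}(t,x_0,u')-\Flow_f(t,x_0,u)}\lesssim\rho$ for all $t\ge0$.
\item Suppose in (b) that $(x_0,u)$ is $n$-extremal for $f$ and that $\mu(f)\le\nu+\eta$.
Let $P'_k$ be the matrices of the perturbed trajectory.
Then, for $0\le k\le n$,
\[
 \Norm{P_k}\gtrsim\ee^{-(\nu+\eta)n},\qquad \Norm{P'_k-P_k}\lesssim n\rho\,\ee^{\eta n}\Norm{P_k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:contr}, the defect at step $j$ changes the state at time $k>j$ by at most $C_0\ee^{-\nu(k-j-1)}\rho$.
Summing gives (a), and (b) follows from (a) and Gr\"onwall's inequality on one period.

Since $r\ge2$, part (b) and the variational equation give $\Norm{A'_j-A_j}\lesssim\rho$.
In the identity
\[
 P'_k-P_k=\sum_{j=k}^{n-1}A'_{n-1}\cdots A'_{j+1}(A'_j-A_j)A_{j-1}\cdots A_k ,
\]
the two outer products are derivatives of the flows of $f'$ and $f$.
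Hence $\Norm{P'_k-P_k}\lesssim n\rho\,\ee^{-\nu(n-k)}$.
On the other hand, \eqref{eq:fekete} gives $\ee^{-(\nu+\eta)n}\le\Norm{P_0}\le C_0\ee^{-\nu k}\Norm{P_k}$.
These two bounds imply (c).
\end{proof}

By (b), $\err(\cdot,\Rec)$ is continuous on $\Stab$, so the events considered below are Borel.

The interpolation $w$ mixes consecutive hidden states.
The next lemma constructs a decoder when this mixing can be undone.

\begin{lemma}\label{lem:decoder}
Let $f\in\Stab$ satisfy~\eqref{eq:contr}, and let $\eps>0$.
Given a recurrence, let $Z$ be the closure of the set of all its hidden states $z_k$.
Assume that
\begin{enumerate}[(a)]
\item $Z$ is compact, and a continuous $\Gamma:Z\to\R^d$ satisfies $\Norm{\Gamma(z_k)-\Flow_f(k,x,u)}\le\eps$ for all $k,x,u$;
\item on $(0,1)\times Z\times\Omega$, the map $w$ is injective and takes values outside $Z$.
\end{enumerate}
Then a tanh decoder with one hidden layer achieves uniform error at most $4C_0\eps$.
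\end{lemma}

\begin{proof}
Let $\mathcal P\subset Z\times X$ be the closure of the set of pairs $(z_k,\Flow_f(k,x,u))$.
For $(\tau,(z,x),\omega)$ in the compact set $[0,1]\times\mathcal P\times\Omega$, compare $w=w(\tau,z,\omega)$ with $y=\Flow_f(\tau,x,\omega)$.
If $\tau\in\{0,1\}$, then $(w,y)\in\mathcal P$, and so $\Norm{y-\Gamma(w)}\le\eps$.

By (b), two points with the same $w$ either both have $\tau\in\{0,1\}$ or have the same $(\tau,z,\omega)$.
In either case their values of $y$ differ by at most $2C_0\eps$.
By compactness, there is $\lambda>0$ such that $\Norm{w-w'}\le\lambda$ implies $\Norm{y-y'}\le3C_0\eps$.
Choose finitely many points whose values $w_j$ are the centres of open $\lambda$-balls covering the range of $w$, and a subordinate partition of unity $(\pi_j)$.
The continuous decoder $\sum_j\pi_jy_j$ has error at most $3C_0\eps$.
It can be approximated uniformly on this compact range by a tanh network~\cite{Hornik91}.
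\end{proof}

\section{Collisions in Discrete-Time Recurrences}\label{sec:coll}

Fix $x_0\in X$, integers $n$ and $N$ with $d_z<N\le nm$, input words $u_1,\dots,u_M\in\Omega^n\subset\R^{nm}$ and a radius $\delta'>0$.
For $v$ in the unit sphere $\Sph$ of $\R^N$, let $u_i(v)$ be obtained by adding $\delta'v$ to the last $N$ coordinates of $u_i$.
We assume that $u_i(v)\in\Omega^n$, and call $u_i(\cdot)$ the $i$th \emph{test}.

Given a recurrence, let $Z_i(v)$ be its hidden state at time $n$ for the initial state $x_0$ and the input $u_i(v)$.
A \emph{collision} is a point $v\in\Sph$ with $Z_i(v)=Z_i(-v)$.
Since $Z_i$ is continuous and $N>d_z$, the Borsuk--Ulam theorem shows that every test has a collision.

A \emph{$\lambda$-list} for a family $\Rec$ is a set of tuples $(v^1,\dots,v^M)\in\Sph^M$ with the following property.
For each recurrence in $\Rec$, there is a tuple in which every $v^i$ is at distance at most $\lambda$ from a collision of test $i$.

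\begin{lemma}\label{lem:tests}
Let $f_\xi\in\Stab$ depend continuously on finitely many independent coefficients, each uniform on $[-1,1]$, and put $F_i(v)=\Flow_{f_\xi}(n,x_0,u_i(v))$.
Let $s_0>0$, $\eps=s_0/(4\sqrt N)$ and $\lambda\ge0$.
Assume that
\begin{enumerate}[(a)]
\item $F_1,\dots,F_M$ depend on disjoint sets of coefficients;
\item for each $i$ and each coordinate $l\le N$, there are a coefficient $\xi_*$ and a unit vector $p$ such that
\[
 \frac{\partial}{\partial\xi_*}\Inner{p}{F_i(v)}=v_l\,\zeta(v,\xi),\qquad \zeta(v,\xi)\ge s_0\quad\text{for all }v,\xi;
\]
\item $\Norm{F_i(v)-F_i(v')}\le\eps$ whenever $\Norm{v-v'}\le\lambda$.
\end{enumerate}
If $\Rec$ has a $\lambda$-list with at most $2^b$ elements, then $\Pr(\err(f_\xi,\Rec)<\eps)\le2^{b-M}$.
\end{lemma}

\begin{proof}
At a collision $v$, the decoder returns the same value for $u_i(v)$ and $u_i(-v)$.
If the error is less than $\eps$, then by (c) some tuple in the list satisfies
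\begin{equation}\label{eq:benign}
 \Norm{F_i(v^i)-F_i(-v^i)}\le4\eps,\qquad i=1,\dots,M.
\end{equation}
Fix a tuple and an index $i$, and choose $l$ with $|v^i_l|\ge N^{-1/2}$.
By (b), $\Inner{p}{F_i(v^i)-F_i(-v^i)}$ is monotone in $\xi_*$, with slope at least $2s_0/\sqrt N=8\eps$ in absolute value.
Given the other coefficients, the $i$th inequality in~\eqref{eq:benign} therefore confines $\xi_*$ to an interval of length at most one.
It has probability at most $1/2$, and the $M$ inequalities are independent by (a).
A union bound over the list completes the proof.
\end{proof}

A family of $2^B$ recurrences has a $0$-list with at most $2^B$ elements.
To treat real weights we need two published facts.
Recall that a \emph{Pfaffian chain} is a sequence of analytic functions in which every first partial derivative of each member is a polynomial in the variables, that member and the preceding ones.
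Write $b_q$ for the $q$th Betti number.
\begin{itemize}
\item Suppose that a compact set is defined by equations and weak inequalities which are polynomial in the variables and in a Pfaffian chain on the whole Euclidean space.
If the numbers of variables and conditions, the length of the chain and all degrees are at most $k$, then the sum of its Betti numbers is at most $2^{Ck^2}$, with $C$ absolute.
This is a weak form of \cite[Theorem~2.17]{Zell03}, which rests on Khovanskii's theorem.
\item Suppose that $Y$ is a finite disjoint union of such sets and $\Sigma$ is its image under a coordinate projection.
Then $b_k(\Sigma)\le\sum_{p+q=k}b_q(Y^{[p]})$, where $Y^{[p]}$ is the set of $(p+1)$-tuples of points of $Y$ with a common image; see \cite{GVZ04} and \cite[Theorem~3.1]{Zell03}.
\end{itemize}

\begin{lemma}\label{lem:count}
Let $Q=n(S+d_z+m)$ and $0<\lambda<1$.
Then $\Elem(d_z,S)$ has a $\lambda$-list with at most $2^b$ elements, where $b\le CQ^4\log(3M/\lambda)$ and $C$ is absolute.
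\end{lemma}

\begin{proof}
There are $2^{O(Q^2)}$ ways to arrange the operations and select the outputs, so it suffices to treat one arrangement.
Collect its constants and the vector $\beta(x_0)$ in a parameter $\theta\in\R^W$.
Adding an unused parameter if necessary, we have $2\le W=O(Q)$.
The same operations define $Z_i(v)$ for all $v\in\R^N$.

Take a $\lambda$-net of $\Sph$ with at most $(3/\lambda)^N$ points.
There are $K\le M(3/\lambda)^N$ pairs $j=(i,\bar v)$ of a test and a net point.
For $y$ in the unit sphere of $\R^{N+1}$, put $v=\bar v+\lambda(y_1,\dots,y_N)$ and
\[
 G_j(\theta,y)=\Norm{Z_i(v)-Z_i(-v)}^2+(\Norm v^2-1)^2,\qquad \bar G_j(\theta)=\min_{\Norm y=1}G_j(\theta,y).
\]
Then $\bar G_j(\theta)=0$ exactly when test $i$ has a collision within distance $\lambda$ of $\bar v$.
Thus one tuple serves all $\theta$ with the same zero set $\{j:\bar G_j(\theta)=0\}$.
Let $\theta_1,\dots,\theta_H$ represent the distinct zero sets.
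We must bound $H$.

Choose $t_0>0$ so that each $\bar G_j(\theta_a)$ is either zero or at least $3t_0$.
Replace every operation $\max\{s,0\}$ by $s(1+\tanh(\Lambda s))/2$.
For large $\Lambda$, this changes the finitely many numbers $\bar G_j(\theta_a)$ by less than $t_0$.
We keep the same notation for the modified functions, which are analytic.
The results of the $O(Q)$ operations computing $G_j$ now form a Pfaffian chain in $(\theta,y)$ of degree $O(Q)$.
Indeed, by the product rule and $\sigma'=1-\sigma^2$, each operation raises the degree of the derivatives by at most two.

By Sard's theorem, some $t\in(t_0,2t_0)$ is a regular value of all the functions $G_j(\theta_a,\cdot)$ on the sphere.
Take $R>\max_a\Norm{\theta_a}$ and define
\begin{align*}
 Y_0&=\{(\theta,y):\Norm\theta=R,\ y=0\},\\
 Y_j&=\{(\theta,y):\Norm\theta\le R,\ \Norm y=1,\ G_j=t,\ \nabla_yG_j=\Inner{\nabla_yG_j}{y}y\}.
\end{align*}
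Let $Y$ be the disjoint union of these sets, and $\Sigma\subset\R^W$ its projection.
No $\theta_a$ lies in $\Sigma$.
A path between two of them either meets $\{\Norm\theta=R\}$ or contains a point of the ball at which some $\bar G_j$ equals $t$.
Since a minimiser is a critical point, the path meets $\Sigma$ in both cases.
Hence the $\theta_a$ lie in distinct bounded components of $\R^W\setminus\Sigma$, and Alexander duality gives $H\le b_{W-1}(\Sigma)$.

For $p<W$, the set $Y^{[p]}$ is a disjoint union of at most $(K+1)^W$ compact sets, to each of which the first fact applies with $k=O(Q^2)$.
The second fact now gives $H\le W(K+1)^W2^{O(Q^4)}$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:dim}}\label{sec:pf1}

\subsection{The delay line}
Let $n=\lfloor(d_z-D-3)/m\rfloor\ge1$.
We use hidden variables $\hat x\in\R^d$, $q_1,\dots,q_n,y\in\R^m$ and $c,p_1,p_2\in\R$, and keep any remaining ones at zero.
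The encoder sets $\hat x=\sigma(x)$, $c=1$ and all other variables to zero.
The cell is
\begin{gather*}
 \hat x^+=\sigma(\hat x),\qquad c^+=\sigma(c),\qquad q_1^+=\sigma(\omega+2),\qquad q_{j+1}^+=\sigma(q_j),\\
 y^+=\sigma(\omega+3-\tau),\qquad p_1^+=\sigma(1-\tau),\qquad p_2^+=\sigma(2-2\tau),
\end{gather*}
where scalars are added coordinatewise.
We check the assumptions of Lemma~\ref{lem:decoder} for $f\in\Stab$ and $0<\nu<\mu(f)$.

At time $k$ we have $c=\sigma^k(1)$, $\hat x=\sigma^{k+1}(x)$ and $q_j=\sigma^j(\omega_{k-j}+2)$ for $j\le\min\{k,n\}$.
The sequence $\sigma^k(1)$ is strictly decreasing.
Thus the compact set $Z$ splits into the disjoint closed pieces $\{c=\sigma^k(1)\}$, $k<n$, and $\{c\le\sigma^n(1)\}$.
On each of the first $n$ pieces, $x$ and all past inputs are continuous functions of the hidden state, and so is the true state.
On the last piece, let $\Gamma$ apply the last $n$ inputs to the system started at one fixed state in $X$.
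This gives (a) with $\eps=C_0\ee^{-\nu n}\operatorname{diam}X$.

On $Z$ we have $y=q_1$ and $p_1=p_2=0$.
For $0<\tau<1$, the $p$-coordinates of $w$ are $\tau\sigma(1-\tau)$ and $\tau\sigma(2-2\tau)$.
They are positive, so $w\notin Z$, and their ratio $(1+\sigma(1-\tau)^2)/2$ determines $\tau$.
The difference of the $y$- and $q_1$-coordinates of $w$ is
\[
 \tau\big(\sigma(\omega+3-\tau)-\sigma(\omega+2)\big).
\]
This determines $\omega$, because $\sigma$ is strictly concave on $(0,\infty)$.
We then recover $q_1,\dots,q_n$ in turn.
Finally, $s\mapsto(1-\tau)s+\tau\sigma(s)$ is increasing, which determines $\hat x$ and $c$.
This proves (b).

Hence $\err(f,\{R_{d_z}\})=O(\ee^{-\nu n})$ for every $\nu<\mu(f)$, which proves part (i).

\subsection{The lower bound}
Let $\delta_j=2^{-j}$, and let $\mathcal C_j$ be the set of points $c\in4\delta_j\mathbb Z^m$ with $N_{2\delta_j}(c)\subset\Omega$.
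Define
\[
 g(x,\omega)=\sum_{j\ge1}\sum_{c\in\mathcal C_j}\sum_{l=1}^m\sum_{\iota\ge1}
 \xi_{j,c,l,\iota}\,\delta_j^{r+1}\,\psi_l\Big(\frac{\omega-c}{\delta_j}\Big)g_\iota(x),
\]
with independent coefficients uniform on $[-1,1]$.
At level $j$, terms with different centres have disjoint supports, so that level has $C^r$ norm $O(\delta_j)$.
The series therefore converges in $\Fields$ uniformly in the coefficients, and its law has compact support.
Fix $f_0\in\Fields$ and let $f=f_0+g$.

Let $\nu,\eta>0$ be rational, let $U$ be a $\nu$-ball, and let $U'$ be the concentric ball of half the radius.
Put $\mathcal G=\{f'\in U':\mu(f')\le\nu+\eta\}$.
For large $d_z$, set
\[
 n=\lfloor d_z/m\rfloor+1,\quad N=nm,\quad \rho=\ee^{-2\eta n},\quad M=\lceil\ee^{\eta n}\rceil,\quad S=\lceil\ee^{\eta n/8}\rceil,
\]
and choose $j$ with $\rho^2/2<\delta:=\delta_j\le\rho^2$.
We claim that
\begin{equation}\label{eq:claim}
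 \Pr\Big(f\in\mathcal G\ \text{ and }\ \err(f,\Elem(d_z,S))<\ee^{-(\nu+(4r+6)\eta)n}\Big)\le2^{-M/2}.
\end{equation}

Condition on all coefficients except those of level $j$ with $\iota\le\iota_0$.
If no value of the remaining coefficients puts $f$ in $\mathcal G$, the conditional probability is zero.
Otherwise, fix one resulting field $f^\circ\in\mathcal G$.
Every value of these coefficients gives a field within $O(\delta)$ of $f^\circ$ in $\Fields$, and hence in $U$.
Let $(x_0,u^\circ)$ be $n$-extremal for $f^\circ$, with states $x_k^\circ$ and matrices $P_k$.

Each $\omega^\circ_k$ has at least a constant multiple of $\rho^{-1}$ points of $\mathcal C_j$ within distance $\rho/2$.
Since $nM\rho\to0$, we can choose $nM$ distinct centres $c_{ik}\in\mathcal C_j$, for $1\le i\le M$ and $0\le k<n$, with $\Norm{c_{ik}-\omega^\circ_k}\le\rho/2$.
Let test $i$ apply $\omega_k=c_{ik}+\delta v_k$, where $v=(v_0,\dots,v_{n-1})\in\Sph$ and $v_k\in\R^m$.
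During period $k$ of this test, the only active terms of level $j$ are those centred at $c_{ik}$.
This gives assumption (a) of Lemma~\ref{lem:tests}, and also
\[
 \frac{\partial F_i(v)}{\partial\xi_{j,c_{ik},l,\iota}}=\delta^{r+1}v_{k,l}\,P'_{k+1}J_f(x'_k,\omega_k)g_\iota ,
\]
where the primes refer to the trajectory of $f$ in the test.

Choose a unit vector $p$ with $\Norm{P_{k+1}^\top p}=\Norm{P_{k+1}}$.
By~\eqref{eq:span}, after changing the sign of $p$ if necessary, some $\iota\le\iota_0$ satisfies
\[
 \Inner{p}{P_{k+1}J_{f^\circ}(x^\circ_k,\omega^\circ_k)g_\iota}\ge c_0\Norm{P_{k+1}}.
\]
Passing to the trajectory of the test changes $Jg_\iota$ by $O(\rho)$, by Lemma~\ref{lem:pert}(b) and Gr\"onwall's inequality.
It changes $P_{k+1}$ by $O(n\ee^{-\eta n})\Norm{P_{k+1}}$, by Lemma~\ref{lem:pert}(c).
For large $n$, the inequality therefore persists with $c_0/2$ in place of $c_0$, for all $v$ and all values of the coefficients.
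Since $\delta^{r+1}\Norm{P_{k+1}}\gtrsim\ee^{-(\nu+(4r+5)\eta)n}$, assumption (b) holds for large $n$ with
\[
 s_0=4\sqrt N\,\eps,\qquad \eps=\ee^{-(\nu+(4r+6)\eta)n}.
\]
By Lemma~\ref{lem:pert}(b), $F_i$ has Lipschitz constant $O(\delta)$, so assumption (c) holds with $\lambda=\eps$.
In Lemma~\ref{lem:count} we have $Q^4\log(3M/\lambda)=\ee^{\eta n/2+o(n)}$, and thus $b\le M/2$.
Lemma~\ref{lem:tests} bounds the conditional probability by $2^{-M/2}$.
All thresholds on $n$ are independent of the conditioning, which proves~\eqref{eq:claim}.

The bounds~\eqref{eq:claim} are summable in $d_z$, so almost surely only finitely many of these events occur.
By Lemma~\ref{lem:ball} and separability, for each rational $\nu$ the open set $\{\mu>\nu\}$ is covered by countably many balls $U'$.
The conclusion therefore holds almost surely for all the resulting triples $(\nu,\eta,U)$ at once.

If $f\in\Stab$, then for each rational $\eta>0$ it belongs to one of these sets $\mathcal G$, with $\nu<\mu(f)$.
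Any subexponential size $S(d_z)$ is eventually smaller than $S$.
The lower limit in part (ii) is thus at least $-(\mu(f)+(4r+6)\eta)/m$.
Letting $\eta\to0$ completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:exchange}}\label{sec:pf2}

\subsection{Metric entropy of flows}
We use the Kolmogorov--Tikhomirov bound~\cite{KT61}.
For $0<\eps\le R$, a $C^r$ ball of radius $R$ on a $k$-dimensional compact convex body can be divided into $\exp(O((R/\eps)^{k/r}))$ sets of uniform diameter at most $\eps$.
Using finitely many charts, this also holds on $\partial X\times\Omega$, with $k=D-1$.
The gain in the next lemma comes from describing only integrals of the field along trajectories, which are parameterised by $\partial X\times\Omega$.

\begin{lemma}\label{lem:entropy}
Let $U$ be a $\nu$-ball and $0<\kappa'<\kappa$.
For each $B\ge1$ there is a set of at most $2^B$ fields in $U$ such that, for every $f\in U$, one of them, $\hat f$, satisfies
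$\sup_{X\times\Omega}\|\Phi_f-\Phi_{\hat f}\|\lesssim B^{-\kappa'}$.
The constant may depend on $\kappa'$.
\end{lemma}

\begin{proof}
Let $\delta$ be a small power of $1/2$, and put $\eps=\delta^{r+1}$ and $T=\lceil\nu^{-1}\log(1/\eps)\rceil$.
First divide $U$ into $\exp(O(\delta^{-D}))$ classes of uniform diameter at most $\delta^r$ on $X\times\Omega$.
Fix a class and a member $\bar f$.
For each dyadic interval $\mathcal I\subset[0,T+1]$ of length $\ell\in[\delta,1]$, associate to $f$ the function
\[
 (y,\omega)\mapsto\int_{\mathcal I}f\big(\Flow_{\bar f}(s,y,\omega),\omega\big)\dd s,\qquad (y,\omega)\in\partial X\times\Omega .
\]
The derivatives of $\Flow_{\bar f}(s,\cdot,\cdot)$ up to order $r$ are bounded on $X\times\Omega$, uniformly in $s\ge0$.
This follows by induction, since each solves the exponentially stable variational equation with a forcing term bounded in terms of lower derivatives.
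The displayed function therefore has $C^r$ norm $O(\ell)$.

Subdivide the class so that each of these functions is determined to within $\eps$.
The intervals of length $\ell$ contribute $O(T\ell^{-1}(\ell/\eps)^{(D-1)/r})$ to the logarithm of the number of subclasses.
The expression $\ell^{-1}(\ell/\eps)^{(D-1)/r}$ is monotone in $\ell$.
It equals $\eps^{-(D-1)/r}$ at $\ell=1$ and $\delta^{-D}=\eps^{-D/(r+1)}$ at $\ell=\delta$.
In total there are $\exp(O(\eps^{-1/\kappa}\log^2(1/\eps)))$ subclasses.

Let $f,f'$ lie in one subclass, and put $e=f-f'$.
An interval of length at most one in $[0,T+1]$ splits into $O(\log(1/\eps))$ of the dyadic intervals and two pieces of length at most $\delta$.
As $\Norm e\le\delta^r$ on $X\times\Omega$, we obtain
\begin{equation}\label{eq:integral}
 \Norm{\int_0^te\big(\Flow_{\bar f}(s,x,\omega),\omega\big)\dd s}\lesssim\eps\log(1/\eps),\qquad 0\le t\le1,
\end{equation}
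whenever $x=\Flow_{\bar f}(s',y,\omega)$ with $y\in\partial X$ and $0\le s'\le T$.
For any other $x\in X$, the backward trajectory remains in $X$ for time $T$.
By~\eqref{eq:contr}, such an $x$ is within $O(\eps)$ of $\Flow_{\bar f}(T,y,\omega)$ for any $y\in\partial X$.
Hence~\eqref{eq:integral} holds throughout $X\times\Omega$.

Interpolation between $C^0$ and $C^r$ gives $\Norm{D_xe}\lesssim\delta^{r-1}$ on $X\times\Omega$.
The flows of $f$ and $\bar f$ differ by $O(\delta^r)$ on $[0,1]$.
Since $\delta^{2r-1}\le\eps$, we may replace $\Flow_{\bar f}$ by $\Flow_f$ in~\eqref{eq:integral}.
Now
\[
 \Flow_f(t)-\Flow_{f'}(t)=\int_0^te(\Flow_f(s),\omega)\dd s+\int_0^t\big(f'(\Flow_f(s),\omega)-f'(\Flow_{f'}(s),\omega)\big)\dd s ,
\]
and Gr\"onwall's inequality gives $\Norm{\Phi_f-\Phi_{f'}}\lesssim\eps\log(1/\eps)$.

Choose one field from each subclass, with $\eps$ of order $B^{-(\kappa+\kappa')/2}$.
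This proves the lemma for large $B$.
For bounded $B$, a single field suffices.
\end{proof}

\subsection{The upper bound}
The recurrence runs an approximate model $n$ periods behind the present and stores the intervening inputs.
Let $U$ be a $\nu$-ball and $n=\lfloor(d_z-2d-m-3)/m\rfloor\ge1$.
For each field $\hat f$ from Lemma~\ref{lem:entropy}, use variables $c\in\R$, $\hat x\in\R^d$, $q_1,\dots,q_n\in\R^m$ and $y\in\R^{D+2}$.
Start from $\hat x=x$ with all other variables zero, and set
\begin{gather*}
 c^+=\min\{c+1,n\},\qquad
 \hat x^+=\hat x+\max\{c-n+1,0\}\big(\Phi_{\hat f}(\hat x,q_n)-\hat x\big),\\
 q_1^+=\omega,\qquad q_{j+1}^+=q_j,\qquad y^+=(1-\tau)(1,\tau,\hat x,\omega).
\end{gather*}

Given $f\in U$, take the corresponding $\hat f$.
For $k\le n$ we have $\hat x=x$.
For $k\ge n$, Lemma~\ref{lem:pert}(a) shows that $\hat x$ is within $O(B^{-\kappa'})$ of $\Flow_f(k-n,x,u)$.
Let $\Gamma$ apply the inputs $q_c,\dots,q_1$ to the system $f$ started at $\hat x$.
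It is continuous on $Z$, where $c$ is an integer, and its error is $O(\ee^{-\nu n}B^{-\kappa'})$.

On $Z$ we have $y=0$.
For $0<\tau<1$, the $y$-coordinate of $w$ is $\tau(1-\tau)(1,\tau,\hat x,\omega)\ne0$, which determines $\tau$, $\hat x$ and $\omega$.
The other coordinates then determine $q_1,\dots,q_n$ and $c$.
Lemma~\ref{lem:decoder} gives $E(U,d_z,B)\lesssim\ee^{-\nu n}B^{-\kappa'}$.
Taking $\nu=(1-\eta_0/2)\mu(f_0)$ and $\kappa'=(1-\eta_0/2)\kappa$ proves the upper bound.

\subsection{The lower bound}
We construct more than $B$ independent tests near one extremal trajectory.
To obtain the exponent $\kappa$, they must be separated in the state as well as in the input.

Write $\mu=\mu(f_0)$.
Let $0<\eta<\mu$ be small, put $\nu=\mu-\eta$, and let $U$ be a $\nu$-ball centred at $f_0$.
Set
\[
 n=d+\lfloor d_z/m\rfloor+1,\quad N=(n-d)m,\quad M=\lceil B\rceil+1,\quad \rho=\ee^{-2\eta(n+\log B)}.
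\]
As $L\to\infty$ we have $n\rho\,\ee^{\eta n}\to0$.
Throughout the proof, $L$ is sufficiently large.
Let $(x_0,u^\circ)$ be $n$-extremal for $f_0$, with matrices $P_k$.
Choose points $c_k$ within $\rho/2$ of $\omega_k^\circ$, for $0\le k<n$, so that the balls $N_{2\rho^2}(c_k)$ are disjoint and contained in $\Omega$.

\emph{Step 1: spreading the trajectories.}
Let $f_1$ be a mollification of $f_0$ at scale $\rho^2$, and put
\[
 f_2(x,\omega)=f_1(x,\omega)+\rho^{2r+2}\sum_{k=0}^{n-1}\pm\,\psi_1\Big(\frac{\omega-c_k}{\rho^2}\Big)g_{\iota(k)}(x),
\]
with signs and indices $\iota(k)\le\iota_0$ to be chosen.
Both fields are smooth and tend to $f_0$ in $\Fields$, and
\begin{equation}\label{eq:f2}
 \Norm{f_2-f_0}_{C^1}\lesssim\rho^2,\qquad \Norm{f_2}_{C^{r+1}}\lesssim\rho^{-2}.
\end{equation}
The added terms vanish at $\omega=c_k$.
Thus the trajectory $(\bar x_k)$ from $x_0$ with input $(c_k)$, and its one-step Jacobians $\bar A_k$, are the same for $f_1$ and $f_2$.

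Let $\bar b_k$ be the derivative of $\Phi_{f_2}$ at $(\bar x_k,c_k)$ with respect to the first input coordinate.
It differs from the corresponding derivative for $f_1$ by $\pm\rho^{2r}J_{f_1}(\bar x_k,c_k)g_{\iota(k)}$.
Consider the span of the vectors
\[
 \bar A_k\cdots\bar A_{j+1}\bar b_j,\qquad \max\{0,k-d+1\}\le j<k ,
\]
which has dimension at most $d-1$.
Apply~\eqref{eq:span} to a unit normal of this span.
Proceeding in increasing order of $k$, we can choose the index and sign so that $\bar b_k$ is at distance at least $c_0\rho^{2r}$ from it.

For $d\le k<n$, let $T_k$ be the derivative of the state at time $k$, along this trajectory, with respect to the first coordinates of $\omega_{k-d},\dots,\omega_{k-1}$.
Its columns are $\bar A_{k-1}\cdots\bar A_{j+1}\bar b_j$ for $k-d\le j<k$.
The $\bar A_j$ and their inverses are bounded, so each column is at distance $\gtrsim\rho^{2r}$ from the span of the preceding ones.
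As $T_k$ is bounded, both $|\det T_k|$ and its least singular value are $\gtrsim\rho^{2rd}$.

Now draw the $\omega_k$ independently and uniformly from the cubes $c_k+\rho^{2rd+1}[-1,1]^m$, and let $x_k$ be the resulting states of $f_2$.
By Lemma~\ref{lem:pert}(b), the derivative just considered stays within $O(\rho^{2rd+1})$ of $T_k$.
Hence, with all other coordinates fixed, the map from those $d$ coordinates to $x_k$ is injective and has Jacobian determinant $\gtrsim\rho^{2rd}$ in absolute value.
Also, $x_k$ is independent of $\omega_k$.

Write $\Theta_s(x,\omega)=(\Flow_{f_2}(s,x,\omega),\omega)$.
These maps form a flow on $\R^D$ and are uniformly bi-Lipschitz for $|s|\le2$.
We conclude that, for $d\le k<n$, the random points
\[
 q_k=(x_k,\omega_k)\qquad\text{and}\qquad\Theta_1q_k=(x_{k+1},\omega_k)
\]
have densities at most $\rho^{-K}$, where $K\ge2$ depends only on $d$, $m$ and $r$.

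\emph{Step 2: packing tubes.}
If $\kappa=r/(D-1)$, put $\delta=\rho^{K+1}B^{-1/(D-1)}$ and $\ell=1/8$.
Otherwise put $\delta=\ell=\rho^{K+1}B^{-1/D}$.
In both cases,
\begin{equation}\label{eq:scales}
 M\ell\delta^{D-1}+\delta^d\lesssim\rho^{K+1},\qquad \ell\delta^r\gtrsim\rho^{(K+1)(r+1)}B^{-\kappa}.
\end{equation}
Define the tube $\Tube(q)=N_\delta(\{\Theta_sq:|s|\le2\ell\})$.
If $\Tube(q')$ meets $\Tube(q)$, then $q'$ is within $O(\delta)$ of the arc $\{\Theta_sq:|s|\le4\ell\}$.
For fixed $q$, this confines $q'$ to a set of volume $O(\ell\delta^{D-1})$.

Suppose next that $q=(x,\omega)\in X\times\Omega$ and that $\Tube(q)$ meets $\Tube(\Theta_1q)$.
Then $\Norm{\Theta_tq-q}\lesssim\delta$ for some $t\in[1/2,3/2]$, and~\eqref{eq:contr} gives $\Norm{\Theta_{(j+1)t}q-\Theta_{jt}q}\lesssim\ee^{-\nu j/2}\delta$.
Summing over $j\ge0$ shows that $x$ is within $O(\delta)$ of the unique equilibrium of $f_2(\cdot,\omega)$ in $X$.
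This confines $q$ to a set of volume $O(\delta^d)$.

We now choose $M$ words $(\omega_{ik})_k$ from the cubes, with associated points $q_{ik}$, such that all the tubes
\begin{equation}\label{eq:tubes}
 \Tube(q_{ik}),\quad\Tube(\Theta_1q_{ik}),\qquad 1\le i\le M,\ d\le k<n,
\end{equation}
are pairwise disjoint.
Tubes with different $k$ are automatically disjoint, because their input coordinates lie in $N_{2\rho^2}(c_k)$.
If fewer than $M$ words have been chosen, a new random word creates an intersection with probability
\[
 O\big(n\rho^{-K}(M\ell\delta^{D-1}+\delta^d)\big)=O(n\rho)<1 .
\]
The words can therefore be chosen one at a time.

\emph{Step 3: perturbing the system.}
Write $G=O_j(A)$ if $\Norm{\partial^\alpha G}\lesssim A\delta^{-|\alpha|}$ on $\R^D$ for all $|\alpha|\le j$.
For each $q=q_{ik}$ there is a smooth function $\chi_{ik}$, supported in $\Tube(q)$ and equal to one on a ball of radius $\gtrsim\delta$ about $q$, such that
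\begin{equation}\label{eq:cutoff}
 \chi_{ik}=O_{r+1}(1),\qquad (D_x\chi_{ik})f_2=O_r(\ell^{-1}).
\end{equation}
To construct it, fix a small constant $c_*>0$.
Take a smooth $\chi^0=O_{r+1}(1)$ equal to one within $c_*\delta$ of the arc $\{\Theta_sq:|s|\le\ell\}$ and to zero beyond distance $2c_*\delta$.
With a fixed smooth probability density $\pi$ supported in $(-1,1)$, set
\[
 \chi_{ik}=\int\pi(s)\,\chi^0\circ\Theta_{\ell s}\dd s,\qquad\text{so that}\qquad
 (D_x\chi_{ik})f_2=-\frac1\ell\int\pi'(s)\,\chi^0\circ\Theta_{\ell s}\dd s .
\]
The claims about the support and the value near $q$ follow from the Lipschitz bounds on $\Theta_s$.
For $|s|\le1$, the derivatives of $\Theta_s$ of orders $1,\dots,r$ are bounded.
By~\eqref{eq:f2}, those of order $r+1$ are $O(\rho^{-2})$, and $\rho^{-2}\le\delta^{-1}$.
The chain rule gives~\eqref{eq:cutoff}.

Choose unit vectors $e_k$ with $\Norm{P_ke_k}=\Norm{P_k}$.
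For independent $\xi_{ik}$ uniform on $[-1,1]^m$, define
\[
 a(x,\omega)=\rho\ell\delta^{r-1}\sum_{i,k}\chi_{ik}(x,\omega)\Inner{\xi_{ik}}{\omega-\omega_{ik}}e_k,\qquad
 f_\xi=(I+D_xa)^{-1}f_2(x+a,\omega).
\]
The supports are disjoint, so $a=O_{r+1}(\rho\ell\delta^r)$ and $(D_xa)f_2=O_r(\rho\delta^r)$.
In particular, $D_xa$ is small and $(I+D_xa)^{-1}=O_r(1)$.
We have
\[
 f_\xi-f_2=(I+D_xa)^{-1}\Big[\Big(\int_0^1D_xf_2(x+sa,\omega)\dd s\Big)a-(D_xa)f_2\Big],
\]
and the integral is $O_r(1)$ by~\eqref{eq:f2}.
Thus $f_\xi-f_2=O_r(\rho\delta^r)$.
It follows that $f_\xi\in U$, that $\Norm{f_\xi-f_2}_{C^1}\lesssim\rho\delta$, and that $\Norm{f_\xi-f_0}_{C^1}\le\rho$.
By construction, the map $H_\omega(x)=x+a(x,\omega)$ carries solutions of $f_\xi(\cdot,\omega)$ to solutions of $f_2(\cdot,\omega)$:
\begin{equation}\label{eq:conj}
 H_\omega\big(\Phi_{f_\xi}(x,\omega)\big)=\Phi_{f_2}\big(H_\omega(x),\omega\big).
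\end{equation}
A trajectory that merely passes through a tube during a period is therefore unaffected at the end of that period.

\emph{Step 4: the tests.}
Let test $i$ apply $\omega'_k=\omega_{ik}$ for $k<d$, and $\omega'_k=\omega_{ik}+\rho\delta v_k$ for $d\le k<n$.
Denote the resulting states of $f_\xi$ by $x'_k$.
During the first $d$ periods, $a(\cdot,\omega'_k)=0$.
For $k\ge d$, Lemma~\ref{lem:pert}(b) shows that $(x'_k,\omega'_k)$ is within $O(\rho\delta)$ of $q_{ik}$, and that $(x'_{k+1},\omega'_k)$ is within $O(\rho\delta)$ of $\Theta_1q_{ik}$.
Since the tubes~\eqref{eq:tubes} are disjoint, $\chi_{ik}=1$ is the only nonzero cutoff near the first point, and $a=0$ near the second.
By~\eqref{eq:conj},
\[
 x'_{k+1}=\Phi_{f_2}\big(x'_k+\rho^2\ell\delta^r\Inner{\xi_{ik}}{v_k}e_k,\ \omega'_k\big),
\]
and the same formula gives $\Phi_{f_\xi}(\cdot,\omega'_k)$ in a neighbourhood of $x'_k$.
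Hence $F_i$ depends only on the coefficients $\xi_{ik}$ with that value of $i$, and
\[
 \frac{\partial F_i(v)}{\partial\xi_{ik,l}}=\rho^2\ell\delta^r\,v_{k,l}\,P'_ke_k ,
\]
where $P'_k$ belongs to the trajectory of $f_\xi$.

Apply Lemma~\ref{lem:pert}(c) to $f_0$ and $f_\xi$.
With $p=P_ke_k/\Norm{P_k}$, it gives $\Inner{p}{P'_ke_k}\ge\Norm{P_k}/2\gtrsim\ee^{-\mu n}$.
Lemma~\ref{lem:tests} thus applies with $\lambda=0$ and $s_0\gtrsim\rho^2\ell\delta^r\ee^{-\mu n}$.
For any family $\Rec$ of at most $2^B$ recurrences, its probability bound is $2^{B-M}<1$.
Some $f_\xi\in U$ therefore has $\err(f_\xi,\Rec)\ge s_0/(4\sqrt N)$.
By~\eqref{eq:scales}, with $K'=2+(K+1)(r+1)$,
\[
 -\log E(U,d_z,B)\le\mu n+\kappa\log B+2K'\eta(n+\log B)+O(\log n).
\]
The first two terms sum to $L+O(1)$.
Moreover $n+\log B\le L/\min\{\mu,\kappa\}+O(1)$, and $K'$ does not depend on $\eta$.
Choosing $\eta$ with $4K'\eta\le\eta_0\min\{\mu,\kappa\}$ completes the proof. \hfill$\square$

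\section{Example}\label{sec:ex}

Consider the damped oscillator
\[
 \dot x_1=-x_1-x_1^3-x_2+u,\qquad \dot x_2=x_1-x_2,
\]
on the disc $X$ of radius two, with $|u|\le1$ and $\Delta=0.2$.
On $\partial X$ we have $\Inner{x}{f}\le-4+2<0$.
The symmetric part of the Jacobian is at most $-I$, so $\mu\ge1$.
For $u=0$, the eigenvalues at the origin are $-1\pm\mathrm i$, so $\mu=1$.
The same two arguments show that nearby systems have $\mu$ close to one.

By Theorem~\ref{thm:dim}, almost every nearby system asymptotically requires about $5\log10\approx11.5$ hidden units of a tanh RNN for each decimal digit of accuracy, although it has only two states.
For $r=2$ we have $\kappa=1$, whereas $r/D=2/3$.
In Theorem~\ref{thm:exchange}, each doubling of $B$ is then asymptotically worth $5\log2\approx3.5$ hidden states.

If the cubic term is removed, $\Phi_f$ is linear on $X\times\Omega$.
The recurrence of Section~\ref{sec:pf2} with $n=1$ and this linear map in place of $\Phi_{\hat f}$ is elementary, and its error is zero.
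The exceptional set in Theorem~\ref{thm:dim}(ii) is therefore not empty.

\section{Conclusions}\label{sec:concl}

For typical contracting $C^r$ systems, in the uniform norm and with an unrestricted decoder, standard recurrent cells need asymptotically as many hidden states as a delay line.
In the local minimax setting, saving a fixed fraction of those states at accuracy $\eps$ requires a number of bits that grows as a power of $1/\eps$, and Theorem~\ref{thm:exchange} identifies that power.

The lower bounds perturb $f$ within the space of all $C^r$ fields.
They do not settle the question for a given system, or within the control-affine or analytic classes.
The Borsuk--Ulam argument concerns worst-case inputs, so the mean squared error used in training may obey a different law.
It also remains to include the size of the decoder in the trade-off, and to treat flows that do not contract, such as the excitable system in~\cite{ADJ23}.

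\end{document}
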